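# On the Smallest Stopping Threshold for Spatial Adaptation of CART

Claude

*Autonomous unpublished manuscript*

**Abstract.** CART with the minimum impurity decrease (MID) stopping rule is known to be spatially adaptive, up to logarithms, when its threshold is high enough to prevent all noise-driven splits. We ask how low the threshold can be if accuracy is wanted at a given point. Write it as $\tau\sigma^2/n$, so that existing theory takes $\tau\asymp\log n$. In one dimension, under sufficient impurity decrease, every constant $\tau\ge3.42$ gives the exact minimax rate $n^{-\alpha/(2\alpha+1)}$ in probability at every interior point, whatever the local smoothness $\alpha\in(0,1]$. For any $p<2$, a large enough constant gives this rate in $p$th mean, so CART does not pay Lepski's logarithm. Every constant $\tau<1$ is inconsistent at every point, for every regression function. In two or more dimensions, under an additional norm equivalence condition, the smallest threshold that works at each interior point has order $\tau\asymp\log\log n$. The one-dimensional upper bound rests on Brownian slow points, which noise-driven splits cannot cross.

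## 1 Introduction

CART (Breiman et al., 1984) splits each cell where the training error falls most. The MID rule stops when this fall is below a threshold, which we write as $\delta=\tau\sigma^2/n$, with $\sigma^2$ the noise variance. Xu, Cai and Tan (2026), henceforth XCT, proved that CART-MID with $\tau\asymp\log n$ adapts to local smoothness. In one dimension, under the sufficient impurity decrease (SID) condition of Chi et al. (2022), its error is $O((\log n/n)^{\alpha/(2\alpha+1)})$ wherever the regression function is $\alpha$-Hölder. To our knowledge this is the best pointwise guarantee for unmodified CART. Other analyses concern $L^2$ error (Mazumder and Wang, 2023; Miftachov and Reiß, 2025) or constrain the size and shape of the cells (Bettinger et al., 2025).

The threshold of XCT rules out every split driven by noise. Such splits tend to cut off very small cells, and a single one can destroy polynomial convergence at the boundary (Cattaneo et al., 2022, 2025). XCT give evidence that optimal pointwise rates require preventing them, and leave open a pointwise lower bound for $\tau=o(1/\log\log n)$. A small cell, however, harms only the points inside it. This suggests the following question.

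> *How many noise-driven splits can a given query point tolerate? That is, what is the smallest threshold at which CART still adapts there?*

The answer depends on the dimension.

| Query point | CART-MID fails | CART-MID adapts |
|---|---|---|
| $d=1$, any interior point | Constant $\tau<1$: inconsistent (Theorem 4.1) | Constant $\tau\ge 3.42$: no logarithm (Theorem 3.1) |
| $d=1$, an endpoint; or $d\ge2$, worst interior point | $\tau\le(2-\varepsilon)\log\log n$: no polynomial rate (Theorem 6.1) | $\tau=C\log\log n$: iterated logarithm only (Theorem 5.1) |

The first row is surprising for two reasons. On pure noise, the best split of $m$ observations lowers the residual sum of squares by about $2\sigma^2\log\log m$ (Darling and Erdős, 1956), so a constant threshold seems unable to stop the recursion. Moreover, over unrestricted Hölder balls, no estimator adapts in pointwise risk without a logarithmic loss (Lepski, 1990; Brown and Low, 1996).

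The first obstacle is overcome by the *slow points* of Kahane (1974). These are exceptional locations around which the partial sums of the noise stay within a square-root boundary at all scales. Noise-driven splits erode a cell from its ends, but they cannot remove a piece that contains a slow point. The second is overcome by SID, which excludes the isolated bumps used in Lepski's argument. Monotonicity is known to have a similar effect for other estimators (Kang and Low, 2002; Cator, 2011).

In higher dimensions, early splits can be located far more precisely than the width of a leaf. A fixed interior point may then lie in the eroded layer beside such a split. This explains the second row.

## 2 Setup and preliminaries

### 2.1 Regression model and notation

We observe $n$ independent copies of $(X,Y)$, where
$$Y=f^*(X)+\sigma\xi .$$
Here $\sigma>0$, $\xi\sim\mathcal N(0,1)$ is independent of $X$, and $f^*$ is bounded. The dimension $d$ is fixed, and $X$ has a density $p_X$ on $[0,1]^d$ with $0<p_{\min}\le p_X\le p_{\max}$.

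A *cell* $A$ is an axis-aligned rectangle. It has mass $P(A)$, side lengths $\operatorname{len}_j(A)$, sample count $N(A)$, response mean $\bar Y_A$ and noise sum $\xi(A)=\sum_{X_i\in A}\xi_i$. Let $\operatorname{Osc}(A)$ be the oscillation of $f^*$ on $A$, and let $V(A)=P(A)\operatorname{Var}[f^*(X)\mid X\in A]$. Constants in $\lesssim$ may depend on the fixed parameters of the statement being proved, but not on $n$.

### 2.2 CART and the stopping rule

Splitting $A$ in coordinate $j$ at $b$ gives children $A_L,A_R$. With $B$ denoting either child, the empirical impurity decrease is defined by
$$n\widehat\Delta(A,j,b)=\frac{N(A_L)N(A_R)}{N(A)}(\bar Y_{A_L}-\bar Y_{A_R})^2=\frac{\big(\sum_{X_i\in B}(Y_i-\bar Y_A)\big)^2}{N(B)\,(1-N(B)/N(A))},\tag{1}$$
and is zero if a child is empty. Its population version is $\Delta(A,j,b)=V(A)-V(A_L)-V(A_R)$. The maxima over $(j,b)$ are $\widehat\Delta_{\max}(A)$ and $\Delta_{\max}(A)$. We call $G=n\widehat\Delta/\sigma^2$ the *gain*.

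CART-MID makes a split of maximal gain if that gain is at least $\tau>0$, and otherwise stops. Ties are broken by a fixed rule, so raising $\tau$ gives a subtree. The estimate is $\hat f_\tau(x)=\bar Y_{A(x)}$, where $A(x)$ is the leaf containing $x$. No sample splitting is used. By (1), if $A$ is a leaf and $B$ is a child in any candidate split of $A$, then
$$\Big|\sum_{X_i\in B}(Y_i-\bar Y_A)\Big|\le\sigma\sqrt{\tau N(B)}.\tag{2}$$

Part (i) of the next lemma is the optimality condition of Lloyd (1982).

**Lemma 2.1 (Optimal splits).** *Consider a split of maximal gain $G>0$, with child means $\mu_L,\mu_R$ and midpoint $\mu=(\mu_L+\mu_R)/2$. Order the observations in the cell by the split coordinate.*

*(i) A block of consecutive observations lying in one child and adjacent to the split has its mean weakly on the same side of $\mu$ as the mean of that child.*

*(ii) Let the smaller child contain $\ell$ observations, and let $\Sigma_-,\Sigma_+$ be the sums of the $\ell$ responses on either side of the split. Then $\sigma\sqrt G\le2|\Sigma_--\Sigma_+|/\sqrt\ell$.*

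*Proof.* Moving the block to the other child, while keeping both fitted values, cannot lower the residual sum of squares. For a left block the change is $2(\mu_L-\mu_R)\sum(Y_i-\mu)$, and a right block is symmetric. This proves (i). In (ii), one of the two blocks is a whole child, so (i) gives $|\Sigma_--\Sigma_+|\ge\ell|\mu_L-\mu_R|/2$. Finally, $\sigma^2G\le\ell(\mu_L-\mu_R)^2$. ∎

### 2.3 Structural assumptions

**Assumption 2.2 (SID).** There is $\lambda\in(0,1]$ such that $\Delta_{\max}(A)\ge\lambda V(A)$ for every cell.

**Assumption 2.3 (Local norm equivalence, LNE).** There is $\rho\ge1$ such that $P(A)\operatorname{Osc}(A)^2\le\rho V(A)$ for every cell.

LNE is due to XCT. We need it only in Sections 5 and 6.

**Example 2.4.** Call an increasing, absolutely continuous function *$c$-steep* if, on every interval $I$, its derivative is almost everywhere at least $c/|I|$ times its oscillation on $I$. The function $g_\alpha(t)=\operatorname{sgn}(t)|t|^\alpha$ is $(\alpha/2)$-steep for $\alpha\in(0,1]$. Indeed, with $u=\max_I|t|$, its derivative is at least $\alpha u^{\alpha-1}$ and its oscillation is at most $2|I|u^{\alpha-1}$.

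Let $X$ be uniform, and let $f^*$ be a sum of $c$-steep functions of $k$ distinct coordinates. Bisecting the coordinate of largest oscillation gives
$$V(A)\ge\Delta_{\max}(A)\ge\frac{c^2}{16k^2}P(A)\operatorname{Osc}(A)^2\ge\frac{c^2}{4k^2}V(A).$$
Thus both SID and LNE hold.

### 2.4 Concentration

With probability $1-O(1/n)$, the following hold over all cells and splits, with constants depending only on $d$:
$$|\widehat\Delta^{1/2}-\Delta^{1/2}|\lesssim(\|f^*\|_\infty+\sigma)\sqrt{\log n/n},\tag{3}$$
$$\big|\sqrt{N(A)}-\sqrt{nP(A)}\big|\lesssim\sqrt{\log n},\qquad|\xi(A)|\lesssim\sqrt{N(A)\log n},\tag{4}$$
$$\big|\bar Y_A-\mathbb E[f^*(X)\mid X\in A]\big|\lesssim(\|f^*\|_\infty+\sigma)\sqrt{\frac{\log n}{nP(A)}}\quad\text{if }nP(A)\ge C\log n.\tag{5}$$
The bound on $\xi(A)$ is a union bound over at most $n^{2d}$ subsets of the sample. The others are Lemmas 2.5, B.5 and 2.6 of XCT, which also allow $\sigma=0$.

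## 3 One-dimensional spatial adaptation without logarithms

Let $z_*$ be the positive solution of $\sum_{k\ge1}z^k/((2k-1)\,k!)=1$, and put $\tau_*=4z_*=3.416\ldots$

**Theorem 3.1 (Exact pointwise rate at a constant threshold).** *There is a universal function $p_0:(\tau_*,\infty)\to(0,2]$, with $p_0(\tau)\to2$ as $\tau\to\infty$, such that the following holds. Let $d=1$ and assume SID. Let $\alpha\in(0,1]$ and $h=n^{-1/(2\alpha+1)}$. Suppose that $\min(x,1-x)\ge h/p_{\min}$ and*
$$|f^*(t)-f^*(x)|\le L|t-x|^\alpha\qquad\text{for all }t\in[0,1].$$
*Then, for $\tau_*<\tau_0\le\tau_1$ and $0<p<p_0(\tau_0)$,*
$$\mathbb E\sup_{\tau\in[\tau_0,\tau_1]}|\hat f_\tau(x)-f^*(x)|^p\le Cn^{-p\alpha/(2\alpha+1)},$$
*where $C$ depends only on $p,\tau_0,\tau_1,\lambda,L,\sigma$ and $p_{\min}$.*

The threshold does not depend on $\alpha$, $L$ or $\lambda$. Because of the supremum, $\sigma^2$ may be replaced by a consistent estimate without changing the rate in probability.

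**Remark 3.2 (Minimax optimality).** SID does not permit a faster rate. Take $X$ uniform, $f_0=g_\alpha(\cdot-x)$ and $f_1=f_0\circ\phi$. Here $\phi$ is the identity outside $[x-h,x+h]$ and has slopes $3/2$ and $1/2$ on the two halves of this interval. Both functions are $(\alpha/6)$-steep and $\alpha$-Hölder with $L=3$. They differ by $(h/2)^\alpha$ at $x$, while $n\|f_1-f_0\|_2^2\lesssim1$. By Le Cam's two-point bound, the rate is minimax over the class in the theorem when $L\ge3$ and $\lambda\le\alpha^2/144$.

### 3.1 Proof of Theorem 3.1

Relabel the observations so that $\cdots<X_{-1}<X_0<x<X_1<\cdots$. *Gap $s$* lies between $X_s$ and $X_{s+1}$. Enlarging the probability space, write $\xi_i=W(i)-W(i-1)$ for a two-sided Brownian motion $W$ independent of the design.

The proof uses two results, established in Appendices A and B. The first says that splits rarely come close to $x$. It does not use SID.

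**Proposition 3.3 (Splits avoid the query point).** *For each $\tau>\tau_*$ there are $\theta(\tau)\in(0,1)$ and $C_\tau$, with $\theta(\tau)\to1$ as $\tau\to\infty$, such that the following holds. Fix a design with at least $H$ observations on each side of $x$, and suppose $|f^*(X_i)-f^*(x)|\le\sigma/\sqrt H$ for $-H<i\le H$. Then, for every integer $D\ge1$,*
$$\mathbb P\{\text{CART-MID splits in some gap }s\text{ with }|s|\le D\}\le C_\tau(D/H)^{\theta(\tau)}.$$

The second says that, under SID, integrals over a large window control the function on a small one. The factor $(h/r)^\kappa$ will replace a union bound over scales.

**Lemma 3.4 (Interior estimate).** *Let $X$ be uniform and assume SID. There is $\kappa>0$, depending only on $\lambda$, such that whenever $[x-r,x+r]\subseteq[0,1]$, $0<h\le r/2$ and $c\in\mathbb R$,*
$$\int_{x-h}^{x+h}(f^*-c)^2\lesssim_\lambda\Big(\frac hr\Big)^\kappa\,\frac1r\,\sup_J\Big(\int_J(f^*-c)\Big)^2,$$
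*where $J$ ranges over subintervals of $[x-r,x+r]$.*

*Proof of Theorem 3.1.*

**Step 1: Reductions.** Applying the distribution function of $X$ preserves gains and SID, and multiplies $L$ by at most $1/p_{\min}$. We may therefore assume that $X$ is uniform and $h\le x\le1-h$. Write $I_r=[x-r,x+r]\cap[0,1]$.

For $\tau\in[\tau_0,\tau_1]$, let $A=A(x)$ and $e=|\bar Y_A-f^*(x)|$. Let $r_A$ be the distance from $x$ to the nearer end of $A$. We bound $e$ by random variables that do not depend on $\tau$. The noise mean over $A$ is a convex combination of at most two ratios $W(i)/i$, so
$$e\le L+\sigma\xi^*,\qquad\xi^*=\sup_{i\in\mathbb Z\setminus\{0\}}|W(i)/i|,\qquad\mathbb E(\xi^*)^4\le\sum_{i\ne0}3i^{-2}<\infty.\tag{6}$$

**Step 2: The case $r_A\ge2h$.** Choose $r=2^kh$ with $k\ge1$ and $r\le r_A<2r$. With $P_n$ the empirical measure, define
$$\Gamma_k=\sqrt{n/r}\,\sup_{J\subseteq I_{2r}}\Big(\big|(P_n-P)[(Y-f^*(x))1_J]\big|+\big|(P_n-P)1_J\big|\Big).$$
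Symmetrize and apply Doob's inequality to the Rademacher sums ordered by $X_i$. Since $nr\ge1$, this gives $\mathbb E\Gamma_k^4\lesssim(nr)^{-2}(nr+(nr)^2)\lesssim1$.

Each interval $J\subseteq I_r$ is a difference of two intervals that start at the nearer end of $A$ and lie in $I_{2r}$. Also $N(I_{2r})\le nr(4+\Gamma_k)$. Hence (2) and (6) give
$$\Big|\int_J(f^*-\bar Y_A)\Big|\le\frac{2\sigma\sqrt{\tau_1N(I_{2r})}}n+(1+e)\Gamma_k\sqrt{r/n}\lesssim(1+\xi^*)(1+\Gamma_k)\sqrt{r/n}.$$
The average of $f^*$ over $I_h$ is within $Lh^\alpha$ of $f^*(x)$, and $(nh)^{-1/2}=h^\alpha$. Lemma 3.4 with $c=\bar Y_A$ therefore yields
$$e\lesssim h^\alpha(1+\xi^*)\sum_{k\ge1}2^{-k\kappa/2}(1+\Gamma_k).$$
The right side has $L^2$ norm $O(h^\alpha)$.

**Step 3: The case $r_A<2h$.** Condition on the design and put
$$H=\min\big\{N([x-h,x]),\ N([x,x+h]),\ \lfloor\sigma^2nh/L^2\rfloor\big\}.$$
Suppose first that $H\ge1$, so that Proposition 3.3 applies. Let $D$ be the number of observations between $x$ and the nearer end of $A$, and let $D'=\max(D,1)$. The $D'$ observations at that end of $A$ lie in $I_{2h}$ and form a block adjacent to gap $0$. If $2^k\le D'<2^{k+1}$, then (2) gives
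$$e\le2Lh^\alpha+\sigma2^{-k/2}(\sqrt{\tau_1}+U_k),\qquad U_k=2^{-k/2}\max_{|t|\le2^{k+1}}|W(t)|.$$
Moreover, either $2^{k+1}>H$, or the tree with threshold $\tau_0$ splits in a gap with $|s|<2^{k+1}$. This event has probability $\lesssim\min(1,2^k/H)^{\theta(\tau_0)}$.

Set $p_0=2\theta$, and choose $p/2<\theta'<\theta(\tau_0)$. The $U_k$ have a common law with all moments finite. By Hölder's inequality, this case contributes at most a constant times
$$h^{p\alpha}+\sum_{k\ge0}2^{-kp/2}\min(1,2^k/H)^{\theta'}\lesssim h^{p\alpha}+(H+1)^{-p/2}$$
to the conditional $p$th moment. The last bound also holds when $H=0$, by (6).

A binomial$(n,h)$ variable $N$ satisfies $\mathbb E(N+1)^{-1}\le1/(nh)$. Jensen's inequality now gives $\mathbb E(H+1)^{-p/2}\lesssim(nh)^{-p/2}=h^{p\alpha}$. ∎

## 4 Pointwise lower bound for small constant thresholds

The next result shows that $\tau_*$ is within a factor of $3.42$ of the best possible constant. It also settles the problem in Remark 7.3 of XCT, for a wider range of thresholds and without any structural assumption.

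**Theorem 4.1 (Inconsistency below $\tau=1$).** *Let $d=1$, $\tau_0<1$ and $\gamma>0$. There are $m_0$ and $c>0$, depending only on $\tau_0$ and $\gamma$, such that for all $n$, $f^*$, $x$ and $\tau\le\tau_0$,*
$$\mathbb P\big\{N(A(x))\le m_0\ \text{ and }\ |\hat f_\tau(x)-f^*(x)|\ge c\sigma\big\}\ge1-\gamma.$$

*Proof.*

**Step 1: A square-root boundary.** Let $S_k=\xi_1+\dots+\xi_k$ be a standard Gaussian walk, and let $T=\min\{k\ge1:|S_k|>\sqrt{\tau_0k}\}$. It is classical that $\mathbb ET<\infty$ (Blackwell and Freedman, 1964; Chow et al., 1965). To see this, put $t=\mathbb E(T\wedge k)$. Wald's identities give
$$\sqrt t=\|S_{T\wedge k}\|_2\le\sqrt{\tau_0t}+\|\xi_{T\wedge k}\|_4\le\sqrt{\tau_0t}+(3t)^{1/4},$$
which bounds $t$ uniformly in $k$.

**Step 2: The leaf is small.** Condition on the design and fix a block of $m$ consecutive observations. If it is a leaf, its response vector lies in the symmetric convex set defined by (2) with $\tau=\tau_0$. By the inequality of Anderson (1955), this is most likely when $f^*=0$.

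The centered noise vector has the law of $(\xi_1,\ldots,\xi_m)$ given $S_m=0$. Its first and last $k=\lfloor m/4\rfloor$ entries have joint density at most $\sqrt{m/(m-2k)}\le\sqrt2$ relative to independent standard normals. The block is therefore a leaf with probability at most $\sqrt2\,\mathbb P\{T>k\}^2$. At most $m+1$ blocks of size $m$ can form $A(x)$, so
$$\mathbb P\{N(A(x))>m_0\}\le\sqrt2\sum_{m>m_0}(m+1)\,\mathbb P\{T>\lfloor m/4\rfloor\}^2.$$
The series converges, because $k\,\mathbb P\{T>k\}\le\mathbb ET$ and $\sum_k\mathbb P\{T>k\}=\mathbb ET$. Choose $m_0$ to make the bound at most $\gamma/2$.

**Step 3: Small leaves are inaccurate.** The mean of a fixed block of size $m$ is within $c\sigma$ of $f^*(x)$ with probability at most $c\sqrt m$. Choose $c$ so that $c\sum_{m\le m_0}(m+1)\sqrt m\le\gamma/2$. ∎

## 5 Pointwise spatial adaptation in several dimensions

We use the sufficient conditions of XCT's Section 5, with all coordinates relevant. Assume SID and LNE, and suppose that both $g=f^*$ and $g=p_X$ satisfy
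$$|g(z)-g(z')|\le L\sum_{j=1}^d|z_j-z_j'|^{\alpha_j(z_j)},\qquad0<\alpha_{\min}\le\alpha_j(\cdot)\le1.$$
Let $\bar\alpha(x)$ be the harmonic mean of the $\alpha_j(x_j)$. A split is *competitive* if $\Delta(A,j,b)\ge\Delta_{\max}(A)/2>0$. By Lemmas 5.4 and 5.5 of XCT, a competitive split of a cell $A\ni x$ satisfies
$$\Delta(A,j,b)\lesssim P(A)\operatorname{len}_j(A)^{2\alpha_j(x_j)},\qquad\min\{P(A_L),P(A_R)\}\ge\frac\lambda{2\rho}P(A).\tag{7}$$

**Theorem 5.1 (An iterated logarithm suffices).** *Under these assumptions there is $C_0$, depending only on $d$, such that the following holds for all large $n$. If $\tau\ge C_0\log\log n$ and $\delta=\tau\sigma^2/n\le1$, then for each $x\in[0,1]^d$, with probability at least $1-2/\log n$,*
$$|\hat f_\tau(x)-f^*(x)|\lesssim\delta^{\bar\alpha(x)/(2\bar\alpha(x)+d)}.$$

The geometric part of the proof follows Proposition 5.3 of XCT. The new difficulty is that splits on the path to $x$ need not be competitive. We confine the exceptions between the lines of a deterministic grid.

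Put $\eta=(\log n)^{-2}$. Let $\mathcal G_j$ consist of $x_j$ and those points $x_j\pm(1-\eta)^k$ of $[0,1]$ with $k\ge0$ and $(1-\eta)^k\ge n^{-2}$. It has $O(\log^3n)$ points and, for large $n$, the following property.

**(G)** If $I\subseteq[0,1]$ is an interval containing $x_j$ and $|I|\ge1/n$, then any subinterval of $I$ that misses $\mathcal G_j$ has length at most $\eta|I|$.

Call a cell *anchored* if its closure meets $\prod_j\mathcal G_j$, and call a split anchored if both children are. The next lemma is proved in Appendix C.

**Lemma 5.2 (Noise on anchored cells).** *With probability at least $1-1/\log n-O(1/n)$, every anchored cell satisfies $|\xi(A)|\le C_d\sqrt{N(A)\log\log n}$.*

*Proof of Theorem 5.1.* Call a cell *large* if it contains $x$ and has mass at least $(\log n)^4/n$. Work on the events of (4) and Lemma 5.2.

**Step 1: Anchored splits are reliable.** Let $\widetilde\Delta$ be the empirical impurity decrease of the noiseless responses. Apply (3) with $\sigma=0$ to $f^*$. Apply it also to $f^*-c$ truncated at $\pm2/\log n$, for each of the $O(\log n)$ multiples $c$ of $1/\log n$ with $|c|\le\|f^*\|_\infty+1$. The total failure probability is $O(\log n/n)$.

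Let $A$ be large. If $\operatorname{Osc}(A)\le1/\log n$, one of the truncations equals $f^*-c$ on $A$, so $|\widetilde\Delta^{1/2}-\Delta^{1/2}|\lesssim(n\log n)^{-1/2}$. Otherwise SID and LNE give $\Delta_{\max}(A)\gtrsim(\log n)^2/n$, and the same difference is $o(\Delta_{\max}(A)^{1/2})$.

For an anchored split, (1) and Lemma 5.2 give $|\widehat\Delta^{1/2}-\widetilde\Delta^{1/2}|\le2C_d\sigma\sqrt{\log\log n/n}$. Thus, for large $C_0$ and $n$, every anchored split of a large cell satisfies
$$|\widehat\Delta^{1/2}-\Delta^{1/2}|\le\big(\delta^{1/2}+\Delta_{\max}(A)^{1/2}\big)/30.\tag{8}$$
If $\Delta_{\max}(A)>0$, the population maximizer is balanced by (7), and hence anchored by (G). Applying (8) to it and to the selected split gives two facts about large cells.

- A leaf has $\Delta_{\max}(A)\le2\delta$.
- If the selected split is anchored, then $\Delta_{\max}(A)\ge\delta/2$ and the split is competitive.

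**Step 2: The other splits remove little.** Let $A^0\supset A^1\supset\cdots$ be the path to $x$, and suppose $A^0,\ldots,A^{i-1}$ are large. By (7), only $O(\log n)$ of the first $i$ splits are anchored.

During a run of unanchored splits, no face passes a grid value. By (G), the whole run multiplies each side length by at least $1-2\eta$. All runs together therefore multiply it by at least $(1-2\eta)^{O(\log n)}\ge1/2$.

**Step 3: The cells stay large.** Put $\beta=d/\bar\alpha(x)$. We claim that
$$P(A^i)\gtrsim\delta^{\beta/(2+\beta)},\tag{9}$$
with a constant independent of $i$. If no split was anchored, this follows from Step 2. Otherwise, let $A$ be the last ancestor of $A^i$ with an anchored split, and put $\omega=\operatorname{Osc}(A)$. By (7) and Step 2,
$$P(A^i)\gtrsim P(A)\ge V(A)/\omega^2\ge\delta/(2\omega^2).$$
Let $A'\supseteq A$ be the last ancestor with an anchored split in coordinate $j$. SID, LNE and (7) give
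$$\omega\le\operatorname{Osc}(A')\lesssim\operatorname{len}_j(A')^{\alpha_j(x_j)}\lesssim\operatorname{len}_j(A^i)^{\alpha_j(x_j)}.$$
If there is no such ancestor, the final bound holds because $\operatorname{len}_j(A^i)\ge1/2$. Multiplying the side lengths gives $P(A^i)\gtrsim\omega^\beta$. The two lower bounds on $P(A^i)$ imply (9). In particular $A^i$ is large, and the induction continues to the leaf.

**Step 4: The error.** For the leaf $A$, Step 1, SID and LNE give $\operatorname{Osc}(A)^2\lesssim\delta/P(A)$. Lemma 5.2 and (4) give the same bound for $(\sigma\xi(A)/N(A))^2$. By (9), the error is $O(\delta^{1/(2+\beta)})$. ∎

## 6 When noise-driven splits reach the query point

**Theorem 6.1 (An iterated logarithm is necessary).** *Let $X$ be uniform and suppose $\limsup_n\tau/\log\log n<2$. Assume one of the following.*

*(i) $d\ge1$, $x=0$, and $f^*$ satisfies SID and LNE.*

*(ii) $d\ge2$, $x=(\frac12,\ldots,\frac12)$, and $f^*(z)=g_{1/2}(z_1-\frac12)+g_{1/2}(z_2-\frac12)$.*

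*Then $\mathbb P\{|\hat f_\tau(x)-f^*(x)|\ge n^{-a}\}\to1$ for every $a>0$.*

By Example 2.4, the function in (ii) satisfies the assumptions of Theorem 5.1. Its one-dimensional counterpart is estimated at $x=1/2$ at rate $n^{-1/4}$ with $\tau=3.5$.

The proof uses the following lemma, proved in Appendix C.

**Lemma 6.2 (A cell with a face near $x$ is split).** *Let $X$ be uniform, assume SID and LNE, and suppose $\limsup_n\tau/\log\log n<2$. Fix $x$ and $\gamma\in(0,1)$. With probability tending to one, either $P(A(x))<n^{\gamma-1}$, or, for every $j$, the distance from $x_j$ to both ends of the $j$th side of $A(x)$ exceeds $n^{-\gamma}\operatorname{len}_j(A(x))$.*

*Proof of Theorem 6.1.*

**Step 1: The first two splits in case (ii).** Work on the event of (3) and (5). If $j\le2$ and the $j$th side of $A$ is $[0,1]$, integration gives
$$\frac{\Delta(A,j,\frac12+b)}{P(A)}=\frac29\,\frac{(1-|2b|^{3/2})^2}{1-4b^2}\le\frac29\big(1-|2b|^{3/2}\big).$$
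Coordinates $j>2$ have $\Delta=0$. By (3), the root is split in coordinate 1 or 2 at $\frac12+o(1)$. In either child, the corresponding summand has variance $\frac14-\frac29+o(1)<\frac29$. The next split is therefore in the other of these two coordinates, again at $\frac12+o(1)$.

Let either split be at $\frac12+b$, and suppose $b>\sqrt{\log n/n}$. Let $c$ be the population mean of the other summand on the cell. By (5), the midpoint of the child means is $c+O(b)$, and the right child has the larger mean. The slab between $\frac12$ and $\frac12+b$ has mean
$$c+\tfrac23\sqrt b+O\big(\sqrt{\log n/(nb)}\big).$$
By Lemma 2.1(i), this is at most the midpoint. Since $b=o(1)$, it follows that $b\lesssim\sqrt{\log n/n}$. Negative $b$ is symmetric. Thus $A(x)$ has a face within $O(\sqrt{\log n/n})$ of $x$ in each of the first two coordinates.

**Step 2: The leaf is small.** Fix a small $\gamma>0$. We claim that $P(A(x))<n^{3\gamma-1}$ with probability tending to one. In case (i), $x$ lies on a face, so Lemma 6.2 applies directly. In case (ii), a larger leaf would have $\operatorname{len}_j\ge n^{(3\gamma-1)/2}$ for some $j\le2$. Step 1 would then contradict Lemma 6.2.

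**Step 3: Small leaves are inaccurate.** Every cell containing $x$ with mass below $n^{3\gamma-1}$ lies in $\{z:\prod_j|z_j-x_j|\le n^{3\gamma-1}\}$. This set has mass $O(n^{3\gamma-1}\log^{d-1}n)$, so with probability tending to one it contains at most $n^{4\gamma}$ observations.

Cells pick out at most $n^{8d\gamma}$ nonempty subsets of these observations. Given the design, each subset mean is Gaussian with standard deviation at least $\sigma n^{-2\gamma}$. The chance that any of them is within $n^{-a}$ of $f^*(x)$ is $O(n^{(8d+2)\gamma-a})$. Take $\gamma<a/(8d+2)$. ∎

## 7 Discussion

Preventing noise-driven splits and estimating well at a given point are different requirements. In one dimension, a constant threshold allows splits that can ruin the fit at the endpoints, yet it attains the exact minimax rate at each interior point. Our bounds hold point by point and assume Gaussian noise and fixed $d$. They complement the bounds of XCT, which hold at all points simultaneously and allow heteroskedastic noise and sparsity.

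Several questions remain. We do not know what happens for $1\le\tau\le\tau_*$, a range containing Akaike's value $\tau=2$. Theorem 3.1 does not cover squared loss, and the exponent $p_0(\tau)$ from our proof is very small near $\tau_*$. For $d\ge2$, it is open whether any $C_0>2$ suffices, and whether a constant threshold works at a randomly drawn query point.

## Appendix A: Proof of Proposition 3.3

### A.1 Slow points

Write $W(J)$ for the increment of $W$ over an interval $J$. Call $t$ *$c$-slow in $I$* if it lies in the middle third of $I$ and $|W(v)-W(t)|\le c|v-t|^{1/2}$ for all $v\in I$. In that case,
$$|W(J)|\le c\sqrt{2|J|}\qquad\text{whenever }t\in J\subseteq I.\tag{10}$$
By scaling, the probability $\pi(c)$ that such a point exists does not depend on $I$.

The next lemma is not new. It belongs to the theory of Kahane (1974), Davis (1983), Greenwood and Perkins (1983) and Perkins (1983). We prove the form we need.

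**Lemma A.1.** *If $c>0$ and $2c^2>\tau_*$, then $\pi(c)>0$. Moreover, $\pi(c)\to1$ as $c\to\infty$.*

*Proof.* For $\nu\in(0,1)$, let $\varphi(y)={}_1F_1(-\nu;\frac12;y^2/2)$. Its nonconstant coefficients in $y^2$ are negative. It therefore has a unique positive zero $c_\nu$, which is continuous in $\nu$, and $2c_{1/2}^2=\tau_*$. It suffices to treat $c=c_\nu$ with $\nu<1/2$.

We have $\frac12(\varphi''-y\varphi')=-\nu\varphi$, and $\varphi>0$ on $(-c,c)$. Thus $\varphi$ is the principal Dirichlet eigenfunction there for the stationary Ornstein–Uhlenbeck process $e^{-v/2}W(e^v)$. The killed semigroup is self-adjoint for the Gaussian measure, which gives the estimate of Breiman (1967):
$$\mathbb P\{|W(v)|\le c\sqrt v\text{ for all }v\in[\varepsilon,T]\}\asymp(\varepsilon/T)^\nu,\qquad\varepsilon\le T.$$

Let $S_\varepsilon$ be the set of $t\in[1,2]$ with $|W(t\pm v)-W(t)|\le c\sqrt v$ for all $v\in[\varepsilon,2]$. Its Lebesgue measure has mean $\asymp\varepsilon^{2\nu}$. For $t<t'$, keep the constraints to the left of $t$, to the right of $t'$, and on the two halves of $[t,t']$. They involve independent increments, so
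$$\mathbb P\{t,t'\in S_\varepsilon\}\lesssim\varepsilon^{4\nu}|t-t'|^{-2\nu}.$$
Since $2\nu<1$, the second moment method bounds $\mathbb P\{S_\varepsilon\ne\emptyset\}$ away from zero. The sets are compact and nested. With positive probability they have a common point, which is $c$-slow in $[0,3]$.

For the last claim, take infinitely many disjoint subintervals of the middle third of $I$. By independence, one of them almost surely has a slow point. By continuity of $W$, that point is $K$-slow in $I$ for some finite $K$. ∎

### A.2 Levels

We identify a cell with the interval between its two end gaps. Let $w$ be the partial sum process of $(Y_i-f^*(x))/\sigma$, interpolated as $W$ plus a piecewise linear drift. Block means are then slopes of $w$. On $[-H,H]$, the drift has slope at most $H^{-1/2}$ in absolute value.

Let $M\ge16$ be a multiple of 4, to be chosen. Put $r_0=0$ and $r_k=2DM^{k-1}$ for $k\ge1$. We may assume $r_3\le H$, since otherwise the claim is trivial. Let $m\ge1$ be the largest integer with $r_{m+2}\le H$. Then $M^{-m}\le2M^2D/H$, so it suffices to bound the probability by $3M^{-\theta m}$.

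Let $Z_k$ be the oscillation of $W$ on $[-r_k,r_k]$, divided by $\sqrt{r_k}$. Let $Z_k'$ be the sum of its oscillations on the two intervals $\pm[r_{k-1},r_k]$, again divided by $\sqrt{r_k}$. The $Z_k'$ are independent, and $\mathbb Ee^{Z_k'}\le C_1$ for a universal $C_1$. With $Z_0=0$, we have $Z_k\le Z_k'+Z_{k-1}/\sqrt M$, so $\sum Z_k\le2\sum Z_k'$. Markov's inequality gives
$$\mathbb P\{\text{at least }\gamma m\text{ of }Z_1,\ldots,Z_{m+1}\text{ exceed }B\}\le C_1^{2m}e^{-\gamma mB/2}.\tag{11}$$

At level $k\le m$, write $r=r_k$ and $R=r_{k+1}\le H/M$. In each of the next two subsections we define a *good* level. It supplies slow points $t_-<-D$ and $t_+>D$, and we show that no split falls between them.

For this purpose, suppose that some split does, and take one of least depth. Let $s$ be its gap, $G\ge\tau$ its gain, and $\ell$ the length of its smaller child. Its parent contains $[t_-,t_+]$, so **each child contains a slow point**. We derive a contradiction in each case.

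### A.3 A positive exponent for every $\tau>\tau_*$

Choose $c<2$ and $\varepsilon\in(0,1)$ with $\pi(c)>0$ and $c\sqrt2+4\varepsilon\le\sqrt\tau$. Put $\ell_0=240^2$. Take a large integer $T\ge\ell_0+2$, and then let $M$ be a large multiple of $8T$.

Rescale time by the integer $u=R/(8T)$ and space by $\sqrt u$. This preserves gains, and integer times are still gaps. The window $[-R,R]$ becomes $[-8T,8T]$. The drift now has slope at most $M^{-1/2}\le\varepsilon/(16T)$.

Fix a continuous function $\psi:[T+3,8T]\to[-20,20]$ that vanishes on $[T+3,2T]$, with $\psi(3T)=20$ and $\psi(4T)=-20$. Let $F_k$ be the event that both $W(\cdot)$ and $W(-\,\cdot)$ have the following properties.

1. The oscillation on $[8T/M,T]$ is at most $\varepsilon$.
2. There is a $c$-slow point in $[T,T+3]$.
3. The increment from time $T+3$ stays within $\varepsilon$ of $\psi$ on $[T+3,8T]$.

The events $F_k$ are independent. By Lemma A.1 and the full support of Wiener measure, they have probability at least some $q>0$ that does not depend on $k$ or $M$.

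Call level $k$ good if $F_k$ holds and $Z_k\le\sqrt{M/(8T)}$. The second condition bounds the oscillation of $W$ on $[-8T/M,8T/M]$ by 1. At a good level, $w$ therefore has oscillation at most 16 on $[-T-3,T+3]$, and at most 60 on $[-8T,8T]$. There are three cases.

*Case 1: $\ell\ge6T$.* The parent contains $[-4T,4T]$, and $w(\pm3T)>w(s)>w(\pm4T)$. Slopes of both signs thus occur on each side of $s$. This contradicts Lemma 2.1(i).

*Case 2: $\ell_0\le\ell<6T$.* Here $[s-\ell,s+\ell]\subseteq[-8T,8T]$. Lemma 2.1(ii) gives $\sqrt G\le240/\sqrt{\ell_0}=1<\sqrt\tau$.

*Case 3: $\ell<\ell_0$.* By symmetry, suppose that the smaller child is $J=[a,s]\ni t_-$. Then $J\subseteq[-2T,-1]$. If $J$ leaves $[-T-3,-T]$, then $\ell\ge1$, and each outside part contributes at most $\varepsilon$ to $|W(J)|$. In either event, (10) gives $|w(J)|\le(c\sqrt2+3\varepsilon)\sqrt\ell$.

Let $\bar w$ be the slope of $w$ over the parent, whose length exceeds $2T$. The split at $a+T$ has gain at most $G$, so (1) gives $|\bar w|\le60/T+\sqrt{G/T}$. Applying (1) to $J$, we obtain
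$$\sqrt{G(1-\ell_0/T)}\le\frac{|w(J)-\ell\bar w|}{\sqrt\ell}\le c\sqrt2+3\varepsilon+\sqrt{\ell_0}\Big(\frac{60}T+\sqrt{\frac GT}\Big).$$
For large $T$, this forces $G<\tau$.

Hence one good level excludes all splits with $|s|\le D$ in the original units. If no level is good, then either fewer than $qm/2$ of the $F_k$ occur, or at least $qm/2$ of the $Z_k$ exceed $\sqrt{M/(8T)}$. By Chernoff's bound and (11), this has probability at most $e^{-qm/8}+e^{-m}$ for large $M$. We may take $\theta=q/(8\log M)$.

### A.4 The exponent tends to one

Fix $\theta<1$, put $\gamma=(1-\theta)/3$ and $B=(\log M)^2$, and return to the original units. Let $E_k$ be the event that, for some sign $\varsigma$ and all integers $0\le j\le R/4$,
$$\varsigma\big(W(r+j)-W(r)\big)\quad\text{and}\quad\varsigma\big(W(-r-j)-W(-r)\big)\quad\text{are both at most}\quad4B\sqrt r+\frac{6Bj}{\sqrt R}.$$
These events are independent. The formula for crossing a linear boundary gives, for $a,b>0$,
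$$\mathbb P\{W(t)\le a+bt\text{ on }[0,N]\}=\Phi\Big(\frac{bN+a}{\sqrt N}\Big)-e^{-2ab}\,\Phi\Big(\frac{bN-a}{\sqrt N}\Big)\le\frac a{\sqrt N}+2ab.$$
The chance that $W$ exceeds its starting value by more than $B\sqrt r$ during one of $R/4$ unit steps is at most $Mre^{-B^2r/2}\le M^{-1/2}$ for large $M$. Take $a=5B\sqrt r$, $b=6B/\sqrt R$ and $N=R/4$. Since the two sides are independent, $\mathbb P\{E_k\}\le CB^4/M$ for a universal $C$.

Call level $k$ good if the following hold, where $K$ will be chosen after $M$.

- (a) $Z_k,Z_{k+1}\le B$.
- (b) Both intervals $\pm[r/2,r]$ have $K$-slow points.
- (c) $E_k$ fails.

At a good level we have $|s|<r$, and there are two cases.

*Case 1: $\ell\ge R/2+r$.* The parent contains $[-R/2,R/2]$. By (a), the slopes of $w$ over $[-R/2,s]$ and $[s,R/2]$ are at most $5B/\sqrt R$ in absolute value. The midpoint $\mu$ of the child slopes lies between them, by Lemma 2.1(i).

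Suppose the left child has the larger slope. The same lemma gives $w(v)-w(s)\le\mu(v-s)$ for every integer $v$ in the parent. Hence $W(v)-W(s)\le6B|v-s|/\sqrt R$ for integers $|v|\le R/2$. Since $|W(\pm r)-W(s)|\le B\sqrt r$ and $M\ge16$, the event $E_k$ holds with $\varsigma=1$. The opposite ordering gives $\varsigma=-1$. Both contradict (c).

*Case 2: $\ell<R/2+r$.* An interval $J\subseteq[-R,R]$ containing $t_\pm$ either lies in $\pm[r/2,r]$ or has length at least $r/6$. By (10) and (a),
$$|w(J)|\le K'\sqrt{|J|},\qquad K'=\sqrt2K+B\sqrt{6M}+1.$$
Apply this to the smaller child $J$ and to $J'=[s-\ell,s+\ell]\subseteq[-R,R]$. Lemma 2.1(ii) gives
$$\sqrt G\le2|2w(J)-w(J')|/\sqrt\ell\le7K'.$$
This is impossible when $\tau>49K'^2$.

If no level is good, then (a) fails at least $\gamma m$ times, or (b) fails at least $\gamma m$ times, or (c) fails at least $(1-2\gamma)m$ times. By (11) and independence, the total probability is at most
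$$C_1^{2m}e^{-\gamma mB/4}+2^m\big(2-2\pi(K)\big)^{\gamma m}+2^m(CB^4/M)^{(1-2\gamma)m}.$$
Since $1-2\gamma>\theta$, taking first $M$ and then $K$ large makes each term at most $M^{-\theta m}$. Thus the exponent $\theta$ is valid for all sufficiently large $\tau$. ∎

## Appendix B: Proof of Lemma 3.4

We borrow two devices from elliptic regularity: the iteration of Giaquinta and Giusti (1982) and the hole-filling argument of Widman (1971). Put $g=f^*-c$. For $t\le r$, let
$$E(t)=\int_{I_t}g^2,\qquad\Omega(t)=\sup_{J\subseteq I_t}\Big|\int_Jg\Big|.$$

**Step 1: A reverse inequality.** Since $\lambda\le1$, SID on $I_t$ implies
$$\lambda E(t)\le\sup\Big\{\frac{(\int_Jg)^2}{|J|}+\frac{(\int_{J'}g)^2}{|J'|}\Big\},$$
where the supremum is over splits of $I_t$ into $J,J'$ with $|J|\le|J'|$.

Let $0<s<t$. The second term is at most $\Omega(r)^2/(t-s)$, and so is the first if $|J|>t-s$. If $|J|\le t-s$, the first term is at most $E(t)-E(s)$ by Cauchy–Schwarz. Hence
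$$E(s)\le(1-\lambda)E(t)+\frac{2\Omega(r)^2}{t-s}.$$
Iterating along $t_i=r-\frac r2(1-\frac\lambda2)^i$ gives
$$E(r/2)\le\frac{8\Omega(r)^2}{\lambda r}\sum_{i\ge0}\Big(\frac{1-\lambda}{1-\lambda/2}\Big)^i\le\frac{16\,\Omega(r)^2}{\lambda^2r}.\tag{12}$$
The same holds with any $t\le r$ in place of $r$.

**Step 2: Decay.** Let $\varepsilon=\lambda^2/128$. Cauchy–Schwarz on $I_{\varepsilon t}$ and on $I_t\setminus I_{\varepsilon t}$ gives
$$\Omega(t)^2\le4\varepsilon tE(\varepsilon t)+4t\big(E(t)-E(\varepsilon t)\big).$$
Insert this into (12) at radius $t$, and use $E(\varepsilon t)\le E(t/2)$. Rearranging yields $E(\varepsilon t)\le E(t)/(1+\varepsilon)$. Therefore $E(h)\lesssim(h/r)^\kappa E(r/2)$ with $\kappa=\log(1+\varepsilon)/\log(1/\varepsilon)$. A final application of (12) proves the lemma. ∎

## Appendix C: Proofs of the multidimensional lemmas

*Proof of Lemma 5.2.* Condition on a design satisfying the count bound in (4). Let $A$ be a cell with $N(A)\ge1$ whose closure contains a grid point $z$. For each $j$, take the largest integer $k_j\le\lceil\log_2n\rceil$ with $2^{-k_j}\ge\operatorname{len}_j(A)$. Then $A$ lies in
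$$Q=[0,1]^d\cap\prod_j[z_j-2^{-k_j},z_j+2^{-k_j}].$$
We have $P(Q)\lesssim P(A)+1/n$, and hence $N(Q)\lesssim N(A)\log n$. There are $O(\log^{4d}n)$ possible boxes $Q$.

Let $v_A\in\mathbb R^n$ be the indicator vector of the observations in $A$, normalized to unit length. For two cells assigned to the same $Q$,
$$\|v_A-v_{A'}\|^2\le\frac{4N(A\triangle A')}{N(A)}\lesssim\log n\cdot\frac{N(A\triangle A')}{N(Q)}.$$
Rectangles have VC dimension $2d$. For large $n$ and all $t\in(0,2]$, the vectors $v_A$ can therefore be covered by $(\log n/t)^{C_d}$ balls of radius $t$. Dudley's entropy bound gives
$$\mathbb E\sup_A|\langle v_A,\xi\rangle|\lesssim_d\sqrt{\log\log n}.$$
By Gaussian concentration, the supremum exceeds its mean by $\sqrt{2\log\log n}$ with probability at most $1/\log n$. ∎

*Proof of Lemma 6.2.* We use $\eta$ and the grids of Section 5.

**Step 1: Some slab is noisy.** Fix $j$ and a rectangle $Q$ in the other coordinates whose faces lie on the grids. When $d=1$, omit $Q$. Let $S_k$ be the slab with cross-section $Q$ and $j$th side $(x_j+\eta^{k+1},x_j+\eta^k]$, for $0\le k\le\log n$.

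Given the design, the variables $\xi(S_k)/\sqrt{N(S_k)}$ for nonempty slabs are independent standard normals. Call $S_k$ *noisy* if this variable exceeds $\sqrt\tau+1$ in absolute value. By the assumption on $\tau$, this has probability at least $(\log n)^{c-1}$ for some $c>0$.

Put $m=\lfloor\gamma\log n/(4\log(1/\eta))\rfloor$. A given run of $m$ consecutive nonempty slabs contains no noisy one with probability at most $\exp(-m(\log n)^{c-1})$. There are only polylogarithmically many choices of $j$, $Q$ and the run. With probability tending to one, every such run therefore contains a noisy slab, and likewise on the left of $x_j$. Work on this event and that of (3) and (4).

**Step 2: A noisy slab forces a split.** Suppose that the leaf $A=A(x)$ has $v=nP(A)\ge n^\gamma$. By symmetry, suppose that its left face in coordinate $j$ is within $n^{-\gamma}\operatorname{len}_j(A)$ of $x_j$.

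Let $Q$ be the largest grid rectangle in the closure of its cross-section. By (G), $Q$ fills a fraction $1-O(\eta)$ of the cross-section. At least $m$ consecutive values of $k$ satisfy
$$n^{-3\gamma/4}\le\eta^k/\operatorname{len}_j(A)\le n^{-\gamma/4}.$$
Up to null sets, their slabs lie in $A$, and each contains $\gtrsim n^{\gamma/4}$ observations. One of them, $S=S_k$, is noisy.

Let $B=\{z\in A:z_j\le x_j+\eta^k\}$. Then $B\setminus S$ is a union of at most $2d$ disjoint cells of total mass $O(\eta P(S))$. By (4),
$$N(B)=(1+O(\eta))N(S),\qquad|\xi(B\setminus S)|\lesssim\sqrt{\eta N(S)\log n}=o\big(\sqrt{N(S)}\big).$$
Since $A$ is a leaf, (3), SID and LNE give $\operatorname{Osc}(A)\lesssim\sqrt{\log n/v}$. By (4), the same bound holds for $|\xi(A)|/N(A)$. Finally, $N(B)\lesssim n^{-\gamma/4}v$. Combining these bounds,
$$\frac{\big|\sum_{X_i\in B}(Y_i-\bar Y_A)\big|}{\sigma\sqrt{N(B)}}\ge(1-O(\eta))(\sqrt\tau+1)-o(1)>\sqrt\tau.$$
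This contradicts (2). ∎
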